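# Hyperbolic Lifts of Quadratic Degree for Sets of Strong Slater Points with Polyhedral Closure

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the solution set of a linear semi-infinite system is a polyhedron given by $N$ inequalities, the set of strong Slater points is obtained from it by deleting faces, possibly exponentially many. We prove that this set, if non-empty, has a hyperbolic lift of degree $N(N+1)/2+1$ with one extra variable. The proof associates with every non-constant monotone Boolean function of $N$ variables an explicit real stable polynomial, in $N+1$ variables and of degree $N(N+1)/2$, whose hyperbolicity cone encodes the function. Among encodings of this form, the degree is optimal in the worst case up to a factor $O(\log N)$. In contrast, almost all sets obtained by deleting faces of the orthant need semidefinite lifts of exponential order. More generally, every non-empty convex set described by a Boolean combination of $N$ strict or weak linear inequalities has a hyperbolic lift of degree $2N^2+N+1$ with at most $2N+1$ extra variables. These bounds concern the degree and the number of variables, not the cost of evaluating the polynomials.

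**Keywords** Strong Slater point · Strict inequalities · Hyperbolic polynomial · Conic lift · Polymatroid

**Mathematics Subject Classification (2010)** 52A20 · 90C34 · 90C25 · 05B35

## 1 Introduction

Consider a linear inequality system in $\mathbb{R}^n$,

$$\sigma:=\{\langle a_t,x\rangle\le b_t,\ t\in T\}, \tag{1}$$

whose index set $T$ may be infinite. We write $F$ for its solution set and $F_S$ for the set of its Slater points, the solutions at which no inequality is tight. The set $F_{SS}$ of strong Slater points consists of those $x$ for which $\inf_{t\in T}(b_t-\langle a_t,x\rangle)>0$. Goberna, López and Todorov [7] proved that the existence of such a point is equivalent to several forms of stability of $\sigma$.

Rodríguez and Vicente-Pérez [22] studied $F_{SS}$ as a set. They showed that its closure is $F$ whenever it is non-empty, and they represented it as the projection of a set of pairs $(x,\varepsilon)$, where $\varepsilon>0$ is a margin by which $x$ satisfies $\sigma$. That representation keeps all the constraints of $\sigma$. This suggests asking how much more complicated than its closure $F_{SS}$ can really be.

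The question is already substantial when $F=\mathbb{R}^N_+$. Membership in $F_{SS}$ can then be any monotone Boolean function of the support of the point. Hence a short convex description of $F_{SS}$ is a short monotone program for that function, of the kind studied in the linear case by de Oliveira Oliveira and Pudlák [5].

We measure descriptions by conic lifts [8]. Strong lower bounds are known for semidefinite lifts of polytopes [13, 14]. Hyperbolicity cones [6, 20] form a larger class, in which a polynomial of degree $d$ provides a self-concordant barrier with parameter $d$ [9]. Some of these cones require exponentially large matrix descriptions [18], and a recent preprint shows that some have no semidefinite lift at all [16]. For the sets considered here, it is easy to find hyperbolic lifts with few variables and exponential degree, or with low degree and exponentially many variables (Remark 2.2).

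Our main result is that both parameters can be small at once, whichever faces are deleted. If $F$ is given by $N$ linear inequalities and $F_{SS}\neq\emptyset$, then one extra variable and degree $N(N+1)/2+1$ suffice. The polynomial is explicit, but it may have exponentially many terms, so no polynomial-time algorithm is claimed.

The closest earlier work we know concerns the rank functions of hyperbolic polynomials, which are polymatroids by a result of Gurvits [10]. Brändén [3] showed that they need not come from subspace arrangements. Amini and Brändén [2] attached a hyperbolic matroid to every uniform hypergraph, thereby prescribing an arbitrary family of sets of one fixed cardinality. Our use of elementary symmetric polynomials and squared monomials is inspired by theirs. The new step couples consecutive cardinalities, so that a family can be prescribed in all cardinalities simultaneously. The resulting rank function is the polymatroid that Csirmaz [4] used to show the limits of Shannon's inequalities in secret sharing.

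Section 2 reduces the problem to the orthant, and Section 3 contains the construction. Section 4 shows that the degree is optimal up to a logarithmic factor among representations by a margin variable, and that semidefinite lifts are almost always exponentially large. Section 5 applies the construction to convex Boolean combinations of linear inequalities, to certain systems of strict convex inequalities, and to relaxations of $0/1$ sets.

## 2 Strong Slater Points in a Polyhedron

Let $[N]:=\{1,\dots,N\}$, with $N\ge1$. We write $\mathbf 1$ for the vector of ones and $\mathbf 1_J$ for the indicator vector of $J\subset[N]$. For $y\in\mathbb{R}^N$, let $\operatorname{supp}y:=\{i:y_i\ne0\}$ and $y^J:=\prod_{i\in J}y_i$, and let $y_{[k]}$ be the $k$-th largest of the numbers $|y_1|,\dots,|y_N|$. The elementary symmetric polynomials are $E_k(y):=\sum_{|J|=k}y^J$, with $E_0=1$. Closure, relative interior and affine hull are denoted by $\operatorname{cl}$, $\operatorname{rint}$ and $\operatorname{aff}$.

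A real homogeneous polynomial $h$ is *hyperbolic* in the direction $e$ if $h(e)>0$ and $t\mapsto h(v+te)$ has only real roots for every real vector $v$. Its open and closed *hyperbolicity cones* are

$$\Lambda_{++}(h):=\{v:h(v+te)\neq0\ \ \forall t\ge0\},\qquad \Lambda_+(h):=\{v:h(v+te)\ne0\ \ \forall t>0\}.$$

Thus $v\in\Lambda_+(h)$ if and only if $v+te\in\Lambda_{++}(h)$ for all $t>0$. By Gårding's theorem [6, 20], $\Lambda_{++}(h)$ is convex, it is the connected component of $\{h\neq0\}$ containing $e$, and its closure is $\Lambda_+(h)$. Moreover, $h$ is hyperbolic in every direction of $\Lambda_{++}(h)$.

A *hyperbolic lift* of $C\subset\mathbb{R}^n$, of degree $d$ and with $m$ extra variables, is a representation

$$C=\{x\in\mathbb{R}^n:\exists\,w\in\mathbb{R}^m,\ A(x,w)\in\Lambda_+(h)\}, \tag{2}$$

where $A$ is affine and $h$ is hyperbolic of degree $d$. If $h$ is the determinant on symmetric $r\times r$ matrices and $e$ is the identity, Eq. 2 is a *semidefinite lift of order $r$*. A product of hyperbolic polynomials in separate variables is hyperbolic, and its cone is the product of their cones. Hence degrees add when several constraints are imposed together.

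By a *complex* on $[N]$ we mean a possibly empty family $\Delta$ of subsets of $[N]$ that is closed under taking subsets and does not contain $[N]$. We put

$$O_\Delta:=\{y\in\mathbb{R}^N_+:\operatorname{supp}y\notin\Delta\},\qquad \beta_\Delta(y):=\min_{J\in\Delta}\ \sum_{i\notin J}y_i,$$

with $\min\emptyset=+\infty$. Then $O_\Delta=\{y\in\mathbb{R}^N_+:\beta_\Delta(y)>0\}$. The non-empty complexes are exactly the zero sets of the non-constant monotone Boolean functions.

**Proposition 2.1**

(i) *Suppose that $F=\ell^{-1}(\mathbb{R}^N_+)$ for an affine map $\ell:\mathbb{R}^n\to\mathbb{R}^N$. If $C\in\{F_{SS},F_S\}$ is non-empty, then $C=\ell^{-1}(O_\Delta)$ for some complex $\Delta$.*

(ii) *For every complex $\Delta$, there is a linear system with $F=\mathbb{R}^N_+$ and $F_{SS}=O_\Delta$.*

*Proof* (i) Let $\Delta$ consist of the sets $J$ for which no $x'\in C$ satisfies $\operatorname{supp}\ell(x')\subset J$. This is a complex, and $C\subset\ell^{-1}(O_\Delta)$.

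Conversely, let $\ell(x)\in O_\Delta$, and choose $x'\in C$ with $\operatorname{supp}\ell(x')\subset\operatorname{supp}\ell(x)$. For small $\delta>0$, the point $x'':=x+\delta(x-x')$ belongs to $F$. Since $x=(x''+\delta x')/(1+\delta)$, every slack of $\sigma$ at $x$ is at least $\delta/(1+\delta)$ times the corresponding slack at $x'$. Therefore $x\in C$.

(ii) Take the inequalities $-ky_i\le1$, for $k\in\mathbb{N}$ and $i\in[N]$, together with $-\sum_{i\notin J}y_i\le0$, for $J\in\Delta$. The solution set is $\mathbb{R}^N_+$. At a solution $y$, the slacks of the first group are at least $1$, and the infimum of those of the second group is $\beta_\Delta(y)$. □

*Remark 2.2* The set $O_\Delta$ is the projection of the set defined by

$$y\in\mathbb{R}^N_+,\qquad \begin{pmatrix}\sum_{i\notin J}y_i&1\\1&z\end{pmatrix}\succeq0,\quad J\in\Delta .$$

This is a semidefinite lift with one extra variable and order $N+2|\Delta|$.

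Alternatively, introduce variables $w_{J,i}$, for $J\in\Delta$ and $i\notin J$, subject to $\sum_{i\notin J}w_{J,i}=1$. Impose the $N$ second-order cone constraints $\sum_Jw_{J,i}^2\le y_iz$, with $y_i,z\ge0$. This lift of $O_\Delta$ has degree $2N$, but in general exponentially many variables.

## 3 Hyperbolic Representations

Given a complex $\Delta$, define

$$g_k(y):=N^{-3k}\sum_{J\in\Delta,\ |J|=k}(y^J)^2,\qquad Z_\Delta(y):=\sum_{k=0}^{N-1}\frac{g_k(y)}{E_k(y)E_{k+1}(y)}. \tag{3}$$

The shape of this sum imitates the classical series expansion of a Jacobi continued fraction. All the functions $Z_\Delta$ have the common denominator

$$p:=E_1E_2\cdots E_N,\qquad \deg p=\frac{N(N+1)}2 .$$

The polynomial $q_\Delta:=pZ_\Delta$ is homogeneous of degree $\deg p-1$, or is zero if $\Delta=\emptyset$.

Along a line with direction $\mathbf 1$, the $k$-th term in Eq. 3 has non-negative residues at the zeros of $E_{k+1}$ and non-positive residues at the zeros of $E_k$. We shall see that the preceding term compensates for the latter, because $\Delta$ is closed under taking subsets. The required estimate is a variant of Newton's inequalities.

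**Lemma 3.1** *Let $1\le k\le N-1$, and let $y\in\mathbb{R}^N$ satisfy $E_k(y)=0$ and $E_{k-1}(y)\ne0$. Then*

$$-\frac{E_{k+1}(y)}{E_{k-1}(y)}\ \ge\ \frac{y_{[k]}^2}{k(k+1)}.$$

*Proof* The polynomial $P(s):=\prod_i(1+y_is)=\sum_jE_j(y)s^j$ has no non-real roots. By Rolle's theorem, neither has

$$Q(s):=\frac{P^{(k-1)}(s)}{(k-1)!\,E_{k-1}(y)}=1+\frac{k(k+1)}2\,\frac{E_{k+1}(y)}{E_{k-1}(y)}\,s^2+\cdots .$$

Write $Q(s)=\prod_j(1+\eta_js)$ with real $\eta_j$. Comparing coefficients gives $\sum_j\eta_j=0$, and hence

$$\sum_j\eta_j^2=-k(k+1)\frac{E_{k+1}(y)}{E_{k-1}(y)}.$$

This proves the claim if $y_{[k]}=0$. Otherwise, $P$ has at least $k$ roots, counted with multiplicity, in $[-1/y_{[k]},1/y_{[k]}]$. Then $Q$ has a root in that interval, so $|\eta_j|\ge y_{[k]}$ for some $j$. □

**Proposition 3.2** *Let $\Delta$ be a complex, $y\in\mathbb{R}^N$, and $t\in\mathbb{C}$ with $\operatorname{Im}t>0$. Then $p(y+t\mathbf 1)\ne0$ and $\operatorname{Im}Z_\Delta(y+t\mathbf 1)\le0$. The last inequality is strict if $\Delta\neq\emptyset$.*

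*Proof* We first show that, for $1\le k\le N-1$ and $v\in\mathbb{R}^N$,

$$0\le g_k(v)\le\frac{v_{[k]}^2}{k(k+1)}\,g_{k-1}(v). \tag{4}$$

From each $J\in\Delta$ with $|J|=k$, remove an index $i$ minimizing $|v_i|$ on $J$. Then $|v_i|\le v_{[k]}$, and the remaining set belongs to $\Delta$. Each set is obtained in this way at most $N$ times. Hence $g_k(v)\le N^{-2}v_{[k]}^2\,g_{k-1}(v)$, and Eq. 4 follows from $k(k+1)\le N^2$.

Put $P_k(t):=E_k(y+t\mathbf 1)$ and $G_k(t):=g_k(y+t\mathbf 1)$. We have

$$P_N(t)=\prod_i(y_i+t),\qquad P_k'=(N-k+1)P_{k-1}.$$

By Rolle's theorem, $P_k$ has $k$ real roots, counted with multiplicity. This proves the assertion about $p$.

Assume for the moment that the coordinates of $y$ are distinct. Then the roots of each $P_k$ are simple, so $P_k$ and $P_{k-1}$ have no common root. The fraction $G_k/(P_kP_{k+1})$ therefore has at most simple poles, all real. It vanishes at infinity, since $\deg G_k\le2k$. Expanding each term in partial fractions, we obtain

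$$Z_\Delta(y+t\mathbf 1)=\sum_{k=1}^N\ \sum_{\lambda:\,P_k(\lambda)=0}\frac{w_{k,\lambda}}{t-\lambda}, \tag{5}$$

where

$$w_{k,\lambda}=\frac1{(N-k+1)P_{k-1}(\lambda)^2}\left(G_{k-1}(\lambda)+G_k(\lambda)\frac{P_{k-1}(\lambda)}{P_{k+1}(\lambda)}\right).$$

For $k=N$ the second summand in the parentheses is absent, so $w_{N,\lambda}\ge0$.

For $k<N$, let $v:=y+\lambda\mathbf 1$ and $\theta:=-P_{k+1}(\lambda)/P_{k-1}(\lambda)$. The number $\theta$ is non-zero, and Lemma 3.1 gives $\theta\ge v_{[k]}^2/(k(k+1))$. Thus $\theta>0$, and Eq. 4 yields $G_k(\lambda)\le\theta G_{k-1}(\lambda)$. The expression in parentheses equals $G_{k-1}(\lambda)-G_k(\lambda)/\theta$, so $w_{k,\lambda}\ge0$.

Now Eq. 5 shows that $\operatorname{Im}Z_\Delta(y+t\mathbf 1)\le0$. Since the denominators do not vanish, this extends by continuity to every $y\in\mathbb{R}^N$.

Finally, if $\Delta\ne\emptyset$, then $tZ_\Delta(y+t\mathbf 1)\to Z_\Delta(\mathbf 1)>0$ as $|t|\to\infty$. The holomorphic function $t\mapsto Z_\Delta(y+t\mathbf 1)$ is then non-constant on the upper half-plane, and the open mapping theorem gives the strict inequality. □

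On the positive orthant, $Z_\Delta$ blows up precisely at the deleted faces.

**Lemma 3.3** *If $\Delta\neq\emptyset$ and $y\in\mathbb{R}^N_{++}$, then*

$$\frac{N^{-5N}}{\beta_\Delta(y)}\le Z_\Delta(y)\le\frac2{\beta_\Delta(y)}.$$

*Proof* For $J\in\Delta$ with $|J|=k$, we have $E_{k+1}(y)\ge y^J\sum_{i\notin J}y_i\ge y^J\beta_\Delta(y)$. Consequently,

$$\sum_{J\in\Delta,\ |J|=k}\frac{(y^J)^2}{E_k(y)E_{k+1}(y)}\le\sum_{|J|=k}\frac{y^J}{E_k(y)\beta_\Delta(y)}=\frac1{\beta_\Delta(y)}.$$

Since $\sum_{k=0}^{N-1}N^{-3k}\le2$, the upper bound follows.

For the lower bound, order the coordinates of $y$ decreasingly and let $J_k$ consist of the first $k$ indices. As $J_0\in\Delta$ and $J_N\notin\Delta$, there is $k<N$ with $J_k\in\Delta$ and $J_{k+1}\notin\Delta$. Every member of $\Delta$ omits an element of $J_{k+1}$, so $\beta_\Delta(y)\ge y_{[k+1]}$. Moreover,

$$E_k(y)\le N^ky^{J_k},\qquad E_{k+1}(y)\le N^{k+1}y^{J_k}y_{[k+1]}.$$

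The contribution of $J_k$ to Eq. 3 is therefore at least $N^{-5k-1}/y_{[k+1]}\ge N^{-5N}/\beta_\Delta(y)$. □

The following notion is modeled on the lifting by a margin variable in [22, Section 4]. A *margin polynomial* for $\Delta$ is a hyperbolic polynomial $h$ on $\mathbb{R}^N\times\mathbb{R}$ such that $\mathbb{R}^N_+\times(-\mathbb{R}_+)\subset\Lambda_+(h)$ and

$$O_\Delta=\{y\in\mathbb{R}^N:\exists\,\varepsilon>0,\ (y,\varepsilon)\in\Lambda_+(h)\}.$$

**Theorem 3.4** (Margin polynomials of quadratic degree) *Let $\Delta$ be a non-empty complex on $[N]$. Then*

$$h_\Delta(y,\varepsilon):=p(y)-\varepsilon q_\Delta(y)$$

*is hyperbolic in the direction $(\mathbf 1,0)$, and it is a margin polynomial for $\Delta$ of degree $N(N+1)/2$. More precisely:*

(i) *If $y\in\mathbb{R}^N_+$ and $\varepsilon\le\beta_\Delta(y)/2$, then $(y,\varepsilon)\in\Lambda_+(h_\Delta)$.*

(ii) *If $(y,\varepsilon)\in\Lambda_+(h_\Delta)$ and $\varepsilon\ge0$, then $y\in\mathbb{R}^N_+$ and $\varepsilon\le N^{5N}\beta_\Delta(y)$.*

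*Proof* We have $h_\Delta(\mathbf 1,0)=p(\mathbf 1)>0$. For real $(y,\varepsilon)$ and $\operatorname{Im}t>0$, Proposition 3.2 gives

$$h_\Delta(y+t\mathbf 1,\varepsilon)=p(y+t\mathbf 1)\big(1-\varepsilon Z_\Delta(y+t\mathbf 1)\big)\ne0 .$$

Non-real roots occur in conjugate pairs, so $h_\Delta$ is hyperbolic.

(i) For real $t>0$, we have $p(y+t\mathbf 1)>0$ and $\beta_\Delta(y+t\mathbf 1)>\beta_\Delta(y)$. Lemma 3.3 then yields $\varepsilon Z_\Delta(y+t\mathbf 1)<1$. Hence $h_\Delta(y+t\mathbf 1,\varepsilon)>0$.

(ii) By (i), $(0,-\varepsilon)$ belongs to the convex cone $\Lambda_+(h_\Delta)$, and therefore so does $(y,0)$. Thus $p(y+t\mathbf 1)\neq0$ for all $t>0$. Since $E_N$ divides $p$, this forces $y\in\mathbb{R}^N_+$. As $h_\Delta$ is positive on its open cone, for every $t>0$ we get

$$\varepsilon<\frac1{Z_\Delta(y+t\mathbf 1)}\le N^{5N}\beta_\Delta(y+t\mathbf 1).$$

Letting $t\downarrow0$ proves (ii).

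Statements (i) and (ii) together show that $h_\Delta$ is a margin polynomial for $\Delta$. □

Because $p$ does not depend on $\Delta$, any number of complexes can be handled by one polynomial of degree $\deg p+1$.

**Theorem 3.5** (Simultaneous support conditions) *Let $\Delta_1,\dots,\Delta_m$ be complexes on $[N]$. The polynomial*

$$H(y,u,z):=z\,p(y)-\sum_{j=1}^mu_j^2\,q_{\Delta_j}(y),\qquad (y,u,z)\in\mathbb{R}^N\times\mathbb{R}^m\times\mathbb{R},$$

*has degree $N(N+1)/2+1$ and is hyperbolic in the direction $e:=(\mathbf 1,0,1)$. For each pair $(y,u)$, the two conditions below are equivalent.*

(i) *There is $z\in\mathbb{R}$ with $(y,u,z)\in\Lambda_+(H)$.*

(ii) *$y\in\mathbb{R}^N_+$, and $u_j=0$ for every $j$ such that $\operatorname{supp}y\in\Delta_j$.*

*Proof* The polynomial $H$ is homogeneous of the stated degree, and $H(e)>0$. For real $(y,u,z)$ and $\operatorname{Im}t>0$,

$$H\big((y,u,z)+te\big)=p(y+t\mathbf 1)\Big(z+t-\sum_ju_j^2Z_{\Delta_j}(y+t\mathbf 1)\Big).$$

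By Proposition 3.2, the first factor is non-zero and the second has positive imaginary part. Hence $H$ is hyperbolic.

We claim that $\Lambda_{++}(H)$ equals

$$U:=\Big\{(y,u,z):y\in\mathbb{R}^N_{++},\ z>\sum_ju_j^2Z_{\Delta_j}(y)\Big\}.$$

The set $U$ is connected, it contains $e$, and $H>0$ on it. Thus $U\subset\Lambda_{++}(H)$.

Conversely, let $(y,u,z)\in\Lambda_{++}(H)$. The reflection $u\mapsto-u$ fixes $H$ and $e$, so it preserves this cone. By convexity, $(y,0,z)\in\Lambda_{++}(H)$. This means that $(z+t)p(y+t\mathbf 1)\ne0$ for all $t\ge0$, whence $y\in\mathbb{R}^N_{++}$. Now $H(y,u,z)>0$ gives $(y,u,z)\in U$, and the claim is proved.

It follows that $(y,u,z)\in\Lambda_+(H)$ if and only if $y\in\mathbb{R}^N_+$ and

$$z+t>\sum_ju_j^2Z_{\Delta_j}(y+t\mathbf 1)\qquad\text{for all }t>0. \tag{6}$$

Fix $y\in\mathbb{R}^N_+$. If $\operatorname{supp}y\notin\Delta_j$, then $Z_{\Delta_j}(y+t\mathbf 1)$ is bounded for $t>0$: it is zero when $\Delta_j=\emptyset$, and at most $2/\beta_{\Delta_j}(y)$ otherwise. If $\operatorname{supp}y\in\Delta_j$, then it tends to $+\infty$ as $t\downarrow0$, by Lemma 3.3. All the summands in Eq. 6 are non-negative, so a suitable $z$ exists exactly when (ii) holds. □

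**Corollary 3.6** (Hyperbolic lift of $F_{SS}$) *Suppose that the solution set of $\sigma$ is a polyhedron described by $N$ linear inequalities. Each of the sets $F_{SS}$ and $F_S$, if non-empty, has a hyperbolic lift of degree $N(N+1)/2+1$ with one extra variable.*

*Proof* Write the set as $\ell^{-1}(O_\Delta)$, by Proposition 2.1(i). By Theorem 3.5 with $m=1$, it equals $\{x:\exists\,z,\ (\ell(x),1,z)\in\Lambda_+(H)\}$. □

*Example 3.7* For the system in [22, Example 2.2], $F=[-1,1]\times\mathbb{R}_+$ and $F_S=F\setminus\{(\pm1,0)\}$. Thus $F_S=\ell^{-1}(O_\Delta)$, with $\ell(x)=(1+x_1,1-x_1,x_2)$ and $\Delta=\{\emptyset,\{1\},\{2\}\}$. Here

$$Z_\Delta(\ell(x))=\frac1{2+x_2}\left(1+\frac{2(1+x_1^2)}{27(1-x_1^2+2x_2)}\right).$$

This function is finite on $F$ except at the two deleted vertices, and its epigraph over $F_S$ is the lift given by Theorem 3.5.

## 4 Lower Bounds

Let $h$ be hyperbolic of degree $d$ in the direction $e$. The *rank* of a vector $v$ is the number of non-zero roots of $t\mapsto h(v+te)$, counted with multiplicity. We use two known results.

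- If $v_0,\dots,v_N\in\Lambda_+(h)$, then $\rho(S):=\operatorname{rank}\sum_{i\in S}v_i$ is a polymatroid, that is, a non-decreasing submodular function with $\rho(\emptyset)=0$ (Gurvits [10]; see also [3]).
- For any vectors $u,v$, there are real symmetric $d\times d$ matrices $A,B$ such that $h(te+au+bv)=h(e)\det(tI+aA+bB)$ for all $t,a,b$ (the Helton–Vinnikov theorem [11], in the form given in [15]).

For a margin polynomial, we take $v_0:=(0,-1)$ and $v_i:=(\mathbf 1_{\{i\}},0)$ for $i\in[N]$, and call $\rho$ its polymatroid.

**Lemma 4.1** *Let $\rho$ be the polymatroid of a margin polynomial for $\Delta$, and let $J\subset[N]$. Then $\rho(J\cup\{0\})=\rho(J)$ if and only if $J\notin\Delta$.*

*Proof* Take the matrices $A,B$ associated with $u=(\mathbf 1_J,0)$ and $v=v_0$. The vector $au+bv$ has the same rank as $aA+bB$, and it lies in $\Lambda_+(h)$ exactly when $aA+bB\succeq0$. In particular, $A,B\succeq0$.

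For such matrices, $\operatorname{rank}(A+B)=\operatorname{rank}A$ if and only if the range of $B$ lies in that of $A$. This holds if and only if $A-\varepsilon B\succeq0$ for some $\varepsilon>0$, that is, if and only if $\mathbf 1_J\in O_\Delta$. □

**Corollary 4.2** (Csirmaz's polymatroid is hyperbolic) *Let $\Delta$ be a non-empty complex. The polynomial $p(y)+s\,q_\Delta(y)$ is real stable, meaning that it does not vanish when all its variables have positive imaginary part. The polymatroid of $h_\Delta$ is given, for $J\subset[N]$, by*

$$\rho(J)=\sum_{k=1}^N\min\{k,|J|\},\qquad \rho(J\cup\{0\})=\begin{cases}\rho(J)+1,&J\in\Delta,\\ \rho(J),&J\notin\Delta.\end{cases}$$

*Proof* By Theorem 3.4(i) and Gårding's theorem, $h_\Delta(y,-s)$ is hyperbolic in every direction of $\mathbb{R}^{N+1}_{++}$. This gives stability.

The polynomial $t\mapsto E_k(\mathbf 1_J+t\mathbf 1)$ has $\min\{k,|J|\}$ non-zero roots, which proves the first formula. Since $h_\Delta(t\mathbf 1,-1)=t^{\deg p-1}(tp(\mathbf 1)+q_\Delta(\mathbf 1))$, we have $\rho(\{0\})=1$. The second formula follows from submodularity and Lemma 4.1. □

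The next proof applies Csirmaz's chain argument [4] to many blocks in succession.

**Theorem 4.3** (Near optimality of the degree) *For every $N\ge4$, there is a non-empty complex on $[N]$ all of whose margin polynomials have degree at least $N^2/(32\log_2N)$.*

*Proof* Let $l:=\lfloor\log_2N\rfloor-1$, $m:=2^l-1$ and $s:=\lfloor N/(2l+2)\rfloor$. Then

$$s(l+1)+m\le N,\qquad m\ge\frac N8,\qquad s\ge\frac N{4\log_2N}.$$

Choose disjoint sets $A_1,\dots,A_s\subset[N]$ of cardinality $l$, and further distinct elements $b_1,\dots,b_m,c_1,\dots,c_s$ outside them. List the subsets of $A_j$ as $X_{j,0}=A_j,X_{j,1},\dots,X_{j,m}$, in order of non-increasing cardinality. For $0\le i\le m$, put

$$B_{j,i}:=A_1\cup\dots\cup A_{j-1}\cup\{c_j\}\cup\{b_1,\dots,b_i\}.$$

Let $\Delta$ consist of the sets that contain none of the sets $B_{j,i}\cup X_{j,i}$. This is a non-empty complex.

For $i\ge1$, we have $B_{j,i-1}\cup X_{j,i}\in\Delta$. Indeed, if this set contained $B_{j',i'}\cup X_{j',i'}$, then $j'=j$, $i'<i$ and $X_{j,i'}\subset X_{j,i}$, contrary to the chosen order.

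Let $\rho$ be the polymatroid of a margin polynomial $h$ for $\Delta$. Fix $j$ and omit it from the notation. For $1\le i\le m$, the sets $B_{i-1}\cup A$ and $B_i\cup X_i$ are not in $\Delta$, while their intersection $B_{i-1}\cup X_i$ is. Adjoin $0$ to both sets and apply submodularity. Since $\rho$ is integer-valued, Lemma 4.1 gives

$$\rho(B_{i-1}\cup A)+\rho(B_i\cup X_i)\ge\rho(B_i\cup A)+\rho(B_{i-1}\cup X_i)+1 .$$

Submodularity also gives

$$\rho(B_{i-1}\cup X_i)+\rho(B_i)\ge\rho(B_i\cup X_i)+\rho(B_{i-1}).$$

Adding these inequalities, we obtain

$$\rho(B_{i-1}\cup A)-\rho(B_{i-1})\ge\rho(B_i\cup A)-\rho(B_i)+1 .$$

Summation over $i$ yields $\rho(B_0\cup A)-\rho(B_0)\ge m$. Restoring the index $j$ and using submodularity once more,

$$\rho(A_1\cup\dots\cup A_j)-\rho(A_1\cup\dots\cup A_{j-1})\ge m .$$

Hence $\deg h\ge\rho(A_1\cup\dots\cup A_s)\ge sm\ge N^2/(32\log_2N)$. □

Theorem 4.3 does not extend to lifts with arbitrarily many extra variables, as Remark 2.2 shows.

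We next compare Corollary 3.6 with semidefinite lifts. The counting argument is of a standard type (see Hrubeš [12]) and rests on the following facts.

- If $P$ is a real polynomial of degree at most $4$ on $\mathbb{R}^l\times\mathbb{R}^k$, then membership in $\{a:\exists\,w,\ P(a,w)=0\}$ is determined by the signs of $2^{O(kl)}$ polynomials in $a$ of degree $2^{O(k)}$ (Renegar [19]).
- A list of $M\ge l$ polynomials of degree at most $D$ on $\mathbb{R}^l$ takes at most $(24DM/l)^l$ sign vectors (Warren [23]; see [1] for the version that allows zero signs).

**Proposition 4.4** *The proportion of complexes $\Delta$ on $[N]$ for which $O_\Delta$ has a semidefinite lift of order at most $2^{N/11}$ tends to zero as $N\to\infty$.*

*Proof* Let $r:=\lfloor2^{N/11}\rfloor$, with $N$ so large that $r\ge N$. After discarding redundant extra variables and padding with zeros, such a lift takes the form

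$$A_0+\sum_{i=1}^Ny_iA_i+\sum_{j=1}^{r^2}w_jB_j\succeq0,$$

with symmetric matrices of order $r$. Their entries form a vector $a\in\mathbb{R}^l$, where $l\le3r^4$. For fixed $y\in\{0,1\}^N$, the constraint is solvable in $w$ if and only if

$$\Big\|A_0+\sum_iy_iA_i+\sum_jw_jB_j-RR^\top\Big\|^2=0$$

has a solution $(w,R)\in\mathbb{R}^{2r^2}$, the norm being that of Frobenius.

By the first fact, the answers for all $2^N$ vectors $y$ are determined by the signs of $2^{O(r^6)}$ polynomials in $a$ of degree $2^{O(r^2)}$. These answers determine $\Delta$. By the second fact, at most $2^{O(r^{10})}=2^{O(2^{10N/11})}$ complexes arise.

On the other hand, distinct families of sets of cardinality $\lfloor N/2\rfloor$ generate distinct complexes. There are thus at least $2^{2^N/(N+1)}$ complexes, and the conclusion follows. □

*Remark 4.5* Suppose that the cone of a margin polynomial for $\Delta\ne\emptyset$ has the form $\{(y,\varepsilon):\sum_iy_iA_i\succeq\varepsilon A_0\}$, with matrices of order $r$. Then $J\notin\Delta$ exactly when a fixed generic vector of the range of $A_0$ lies in the sum of the ranges of $A_i$, $i\in J$. This is a real monotone span program of size at most $Nr$. Pitassi and Robere [17] gave explicit monotone functions for which such programs have size $2^{\Omega(N)}$. For these functions, $r$ must be exponential, although $h_\Delta$ has quadratic degree.

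## 5 Application to Systems with Strict and Weak Inequalities

Given affine functions $\ell_1,\dots,\ell_N$ on $\mathbb{R}^n$, a *cell* is a non-empty set obtained by prescribing the sign (positive, negative or zero) of each of them. Any Boolean combination of the inequalities $\ell_i>0$ and $\ell_i\ge0$ defines a union of cells.

A convex union of cells may contain only part of the relative interior of a face of its closure. An example is $\{x\in\mathbb{R}^2:x_1>0\}\cup(\{0\}\times\mathbb{R}_+)$. Such sets are not covered by Corollary 3.6, but Theorem 3.5 still applies. We put $\ell_{N+i}:=-\ell_i$ for $i\in[N]$.

**Lemma 5.1** *Let $D$ be a non-empty convex union of cells. Let $I_0$ consist of the indices $j\in[2N]$ such that $\ell_j=0$ on $D$, and let $I_+$ consist of the remaining indices such that $\ell_j\ge0$ on $D$. Then $D$ contains*

$$D^*:=\{x:\ell_j(x)=0,\ j\in I_0;\ \ \ell_j(x)>0,\ j\in I_+\}.$$

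*Proof* Let $L:=\{x:\ell_j(x)=0,\ j\in I_0\}$. Choose $x^0\in\operatorname{rint}D$ with $\ell_j(x^0)\neq0$ for all $j\notin I_0$. Then $x^0\in D^*$. The cell of $x^0$ is open in $L$ and contained in $D$, so $\operatorname{aff}D=L$.

The set $\operatorname{cl}D$ is the closed convex hull of finitely many polyhedra, and is therefore a polyhedron [21, Theorem 19.6]. If no $\ell_j$ with $j\notin I_0$ vanishes at a point of $L$, then a neighborhood of that point in $L$ lies in a single cell. Such a point cannot be on the relative boundary of $D$.

It follows that each facet of $\operatorname{cl}D$ lies in a hyperplane $\{\ell_j=0\}$ with $j\notin I_0$. This hyperplane supports $D$, so after changing sign we may assume that $j\in I_+$. Thus the convex set $D^*\subset L$ misses the relative boundary of $D$. Since it contains $x^0$, it is contained in $\operatorname{rint}D$. □

**Theorem 5.2** (Convex Boolean combinations of linear inequalities) *Every non-empty convex union of cells of $N$ affine functions has a hyperbolic lift of degree $2N^2+N+1$ with at most $2N+1$ extra variables.*

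*Proof* Let $C$ be such a set. For $J\subset[2N]$, define

$$C_J:=\{x\in C:\ell_i(x)\le0\ \text{ for all }i\notin J\}.$$

Each $C_J$ is a convex union of cells, and $C_J$ increases with $J$. The families

$$\Delta_0:=\{J:C_J=\emptyset\},\qquad \Delta_j:=\{J:\ell_j\ge0\text{ on }C_J\},\quad j\in[2N],$$

are therefore closed under taking subsets. We claim that $x\in C$ if and only if there is $y\in\mathbb{R}^{2N}_+$ such that

$$\operatorname{supp}y\notin\Delta_0,\qquad y_j=\ell_j(x)\ \text{ for all }j\in[2N]\text{ with }\operatorname{supp}y\in\Delta_j. \tag{7}$$

Given $x\in C$, take $y_j:=|\ell_j(x)|$ and $J:=\operatorname{supp}y$. Then $x\in C_J$, so $J\notin\Delta_0$. If $J\in\Delta_j$, then $\ell_j(x)\ge0$, and hence $y_j=\ell_j(x)$.

Conversely, assume Eq. 7, and let $J:=\operatorname{supp}y$ and $D:=C_J\neq\emptyset$. Whenever $\ell_j\ge0$ on $D$, we have $\ell_j(x)=y_j\ge0$. If $\ell_j=0$ on $D$, this applies to both $\ell_j$ and $-\ell_j$, so $\ell_j(x)=0$. If $\ell_j$ is non-negative but not identically zero on $D$, then $j\in J$ by the definition of $C_J$, so $\ell_j(x)=y_j>0$. Lemma 5.1 now gives $x\in D\subset C$, which proves the claim.

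The family $\Delta_0$ is a complex, because $C_{[2N]}=C\ne\emptyset$. If $[2N]\in\Delta_j$, the equality $y_j=\ell_j(x)$ is required unconditionally, and we use it to eliminate $y_j$ as an extra variable. All the other families $\Delta_j$ are complexes.

Apply Theorem 3.5 on $[2N]$ to $\Delta_0$ and these complexes, substituting $u_0=1$ and $u_j=y_j-\ell_j(x)$. Condition (ii) of that theorem becomes $y\in\mathbb{R}^{2N}_+$ together with Eq. 7. The resulting lift has degree $N(2N+1)+1$, and its extra variables are $z$ and the remaining coordinates of $y$. □

The closure of the solution set need not be polyhedral if the strict inequalities are combinations of finitely many convex constraints.

**Theorem 5.3** (Strict combinations of convex constraints) *Let $f_1,\dots,f_N$ be proper convex functions on $\mathbb{R}^n$. Suppose that the epigraph of $f_i$ has a hyperbolic lift of degree $d_i$ with $m_i$ extra variables. For any family $(\lambda^t)_{t\in T}$ in $\mathbb{R}^N_+\setminus\{0\}$, the solution set of*

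$$\tau:=\Big\{f_i(x)\le0,\ i\in[N];\ \ \sum_{i=1}^N\lambda^t_if_i(x)<0,\ t\in T\Big\}$$

*has a hyperbolic lift of degree $\sum_id_i+N(N+1)/2+1$ with $\sum_im_i+N+1$ extra variables.*

*Proof* The sets that are disjoint from $\operatorname{supp}\lambda^t$ for some $t$ form a complex $\Delta$. A point $x$ satisfying the weak inequalities solves $\tau$ exactly when $\{i:f_i(x)<0\}\notin\Delta$. Therefore, $x$ solves $\tau$ if and only if there is $y\in O_\Delta$ with $f_i(x)\le-y_i$ for all $i$. It remains to combine the given lifts with the lift of $O_\Delta$ provided by Theorem 3.5. □

Finally, fixing the margin produces a closed relaxation of any $0/1$ set that detects every infeasible partial assignment.

**Corollary 5.4** *For every non-empty $X\subset\{0,1\}^n$, there is a compact convex set $R$ with $X\subset R\subset[0,1]^n$ and the following properties:*

(i) *$R$ has a hyperbolic lift of degree $n(2n+1)$ with no extra variables.*

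(ii) *A face of $[0,1]^n$ meets $R$ if and only if it meets $X$.*

*Proof* Let $\ell(x):=(x,\mathbf 1-x)$, and let $\Delta$ consist of the sets $J\subset[2n]$ that contain $\operatorname{supp}\ell(x')$ for no $x'\in X$. This is a non-empty complex. Define

$$R:=\{x:(\ell(x),1/2)\in\Lambda_+(h_\Delta)\}.$$

This set is closed and convex, and it satisfies (i). For $x\in X$ we have $\beta_\Delta(\ell(x))\ge1$, so $x\in R$ by Theorem 3.4(i).

If $x\in R$, then Theorem 3.4(ii) gives $x\in[0,1]^n$ and $\operatorname{supp}\ell(x)\notin\Delta$. Hence some $x'\in X$ satisfies $\operatorname{supp}\ell(x')\subset\operatorname{supp}\ell(x)$. This point $x'$ lies in every face of the cube that contains $x$, which proves (ii). □
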